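\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\numberwithin{equation}{section}

\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Rmk}[Def]{Remark}
\newtheorem*{Thm*}{Theorem}

\def\dd{\mathrm{d}}
\def\ii{\mathrm{i}}
\def\eps{\epsilon}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\sA{\mathscr{A}}
\def\sF{\mathscr{F}}
\def\sP{\mathscr{P}}
\def\fm{\mathfrak{m}}
\def\dF{\delta_\mu F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Non-Convergence of Convex Langevin Dynamics\\ and Potential Games with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

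\begin{document}
\maketitle

\begin{abstract}
\noindent
H\"ofer \& Soner construct potential mean field games with jumps. For Brownian noise, they relate these games to mean field Langevin dynamics, which converge whenever the energy is linearly convex. We show that on the torus, this convergence is lost when any non-zero L\'evy jump part is added to the Brownian motion. Smooth, linearly convex pair interactions, chosen according to the noise, then simulate arbitrary dynamics: given a Lipschitz vector field at bounded distance from $x\mapsto-x$, finitely many moments of every solution follow its flow, at a rescaled speed and with prescribed accuracy, on all late time windows of prescribed length. In particular, there are examples with perpetual oscillations and positive topological entropy. The unique Nash equilibrium of the associated monotone game inherits the simulation property when the discount factor is large and the interaction is scaled with it. For the same interaction and a small discount factor, all equilibria converge.
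\end{abstract}

\section{Introduction}

Mean field games (MFGs) describe equilibria in large populations of competing agents \cite{LL,HMC}. A game is \emph{potential} when it arises from a mean field control (MFC) problem. H\"ofer \& Soner \cite{HS} prove that MFC minimizers are Nash equilibria in a setting that allows for jumps. In \cite[Section 6.2]{HS}, they also attach a discounted potential game to each mean field Langevin equation, with the expectation that the two behave alike. The guiding case is a linearly convex energy, for which the Langevin dynamics converge to a unique limit \cite{HRSS}.

This second part of \cite{HS} is formulated for Brownian noise only, and we ask which jumps it can accommodate. One does not expect to keep the entropy as a Lyapunov function. One may still hope that convexity forces convergence, at least if the jumps are rare, small or symmetric. We show that this fails for every non-zero jump measure.

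\subsection{Langevin Dynamics, MFG and Main Results}

On the torus $\T^d=\R^d/\Z^d$, consider the idiosyncratic noise
\begin{equation}\label{eq:noise}
L_t=\sigma W_t+\int_0^t\!\!\int\zeta\,\widetilde N(\dd s,\dd\zeta).
\end{equation}
Here $\sigma>0$, $W$ is a Brownian motion, and $\widetilde N$ is an independent compensated Poisson random measure. Its jump measure $n$ lives on $[-\frac12,\frac12]^d\setminus\{0\}$ and satisfies $\int|\zeta|^2n(\dd\zeta)<\infty$. We call an energy $F$ \emph{convex quadratic} if, for smooth functions $U:\T^d\to\R$ and $\Phi:\T^d\to\R^K$,
\begin{equation}\label{eq:F}
F(\mu)=\int U\,\dd\mu+\frac12\Big|\int\Phi\,\dd\mu\Big|^2 .
\end{equation}
This is a symmetric pair interaction, and it is linearly convex. Its \emph{mean field Langevin equation} is
\begin{equation}\label{eq:MFL}
\dd X_t=-\nabla_x\dF(\mu_t)(X_t)\,\dd t+\dd L_t,\qquad \mu_t=\cL(X_t).
\end{equation}
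Given a discount factor $\beta>0$, the associated MFC problem is to minimize
\begin{equation}\label{eq:MFC}
J(\alpha)=\E\int_0^\infty e^{-\beta t}\Big(\frac12|\alpha_t|^2+F(\cL(X^\alpha_t))\Big)\dd t,
\qquad X^\alpha_t=X_0+\int_0^t\alpha_s\,\dd s+L_t .
\end{equation}
In the \emph{game with potential $F$}, an agent takes a flow $\mu=(\mu_t)_{t\ge0}$ as given and minimizes
\begin{equation}\label{eq:MFG}
J_g(\alpha,\mu)=\E\int_0^\infty e^{-\beta t}\Big(\frac12|\alpha_t|^2+\dF(\mu_t)(X^\alpha_t)\Big)\dd t .
\end{equation}

\begin{Thm*}
All solutions of \eqref{eq:MFL} converge for all convex quadratic energies if and only if $n=0$. If $n\neq0$, such energies simulate, with any prescribed accuracy, any Lipschitz vector field at bounded distance from $x\mapsto-x$. So do the Nash equilibria of the games with potential $\beta F$, for large $\beta$.
\end{Thm*}

Section \ref{sec:main} gives the precise statements. The mechanism is specific to jumps. In a steep landscape, a particle changes wells only by jumping over a ridge. The transition rates then depend on where the ridges are, and not on how deep the wells are. We let the masses of the wells move the ridges. Symmetry and convexity of \eqref{eq:F} require a reaction to this influence, but the reaction can be arranged so that it essentially changes only the depths. The dynamics do not feel it.

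\subsection{Context and Earlier Results}

Without jumps, convergence for convex energies is due to Hu, Ren, \v{S}i\v{s}ka \& Szpruch \cite{HRSS}, with exponential rates in \cite{Ch,NWS}. For the corresponding games on the torus, H\"ofer \cite{Ho} finds a Lyapunov functional and shows that all limit points of an equilibrium are stationary. Corollary \ref{cor:dichotomy} shows that neither conclusion extends to any $n\neq0$. For L\'evy noise, ergodicity is known when the interaction is small \cite{LMW}.

The oscillating mean field diffusions of \cite{Sch,MP} are not driven by the descent of an energy. Masoero \cite{Ma} obtains non-convergent potential games from a non-convex potential and a specially chosen Hamiltonian. In discrete time, Boldrin \& Montrucchio \cite{BM} realize arbitrary smooth policies in concave problems with heavy discounting, by designing the whole return function. Here the noise and the control cost are given, and only a convex pair interaction is at our disposal. We know of no earlier non-convergent solution of \eqref{eq:MFL} with a convex energy.

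We use two known ideas. Imkeller \& Pavlyukevich \cite{IP} reduce a single particle with small heavy-tailed noise to a Markov chain on the wells, with rates determined by the geometry of the basins. The simulation of vector fields by recurrent networks is found in \cite{FN,Va}, and \cite{Po,Tao} realize prescribed dynamics in other evolution equations. Our contribution is to build such a network from a convex energy and an arbitrary jump measure.

Section \ref{sec:notation} fixes the notation and Section \ref{sec:main} states the results. The construction is carried out in Section \ref{sec:proof}. Section \ref{sec:game} treats the games, and Section \ref{sec:examples} gives the oscillating and chaotic examples.

\section{Notation and Setting}\label{sec:notation}

The set $\sP(\T^d)$ of probability measures carries the $1$-Wasserstein metric $\fm_1$, and $\ip{\varphi}{\mu}:=\int\varphi\,\dd\mu$. The linear derivative of \eqref{eq:F} is
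$$
\dF(\mu)(x)=U(x)+\ip{\Phi}{\mu}\cdot\Phi(x).
$$
The drift in \eqref{eq:MFL} is bounded and Lipschitz in $(x,\mu)$. Hence the equation is well posed, and $S_t\mu_0:=\mu_t$ defines a continuous semiflow on $\sP(\T^d)$. We write $H(\mu|\nu)$ for the relative entropy and $I(\mu|\nu)=\int|\nabla\log(\dd\mu/\dd\nu)|^2\dd\mu$ for the relative Fisher information. We identify $\C^m$ with $\R^{2m}$, so that $w\cdot z$ is a real inner product.

Controls are defined on any filtered probability space that satisfies the usual conditions and carries $(X_0,W,N)$, as in \cite{HS}. The set $\sA$ of admissible controls is the Hilbert space of predictable $\R^d$-valued processes with $\E\int_0^\infty e^{-\beta t}|\alpha_t|^2\dd t<\infty$.

\begin{Def}
{\rm A pair $(\alpha,\mu)$ is a \emph{Nash equilibrium} if $\alpha$ minimizes $J_g(\cdot,\mu)$ over $\sA$ and $\mu_t=\cL(X^\alpha_t)$ for all $t\ge0$. A law is \emph{stationary} for the game, or for \eqref{eq:MFL}, if it is the value of a constant equilibrium flow, or of a constant solution, respectively.}
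\end{Def}

\section{Main Results}\label{sec:main}

Let $Y:\R^m\to\R^m$ be Lipschitz with $\sup_x|Y(x)+x|<\infty$, and let $e^{uY}$ be its flow. Every Lipschitz vector field on a bounded set has an extension of this kind. We consider the property
\begin{equation}\label{eq:follow}
\big|\ip{\chi}{\mu_{t+\tau u}}-e^{uY}\ip{\chi}{\mu_t}\big|\le\eps,\qquad\forall\,u\in[0,T].
\end{equation}

\begin{Thm}\label{thm:main}
Suppose that $n\neq0$, and let $Y$ as above and $\eps,T,R>0$ be given. Then there are a convex quadratic energy $F$, a smooth function $\chi:\T^d\to\R^m$ and constants $\tau,t_0>0$ with the following properties.
\begin{enumerate}[(i)]
\item Every solution of \eqref{eq:MFL} satisfies \eqref{eq:follow} for all $t\ge t_0$.
\item There is a continuous family of laws $(\mu^x)_{|x|\le R}$ with $\ip{\chi}{\mu^x}=x$, such that the solutions starting from these laws satisfy \eqref{eq:follow} for all $t\ge0$.
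\end{enumerate}
\end{Thm}

The game may or may not share this behavior, depending on the discount factor.

\begin{Thm}\label{thm:game}
Let $F$ be convex quadratic and let $n$ be arbitrary.
\begin{enumerate}[(i)]
\item For all large $\beta$ and every $X_0$, the game with potential $\beta F$ has a unique Nash equilibrium. Its control is the unique minimizer of the corresponding MFC problem. For each $T'>0$ there is $C$, independent of $\beta$ and $X_0$, such that
\begin{equation}\label{eq:myopic}
\fm_1(\mu_{t+u},S_u\mu_t)\le C\beta^{-1/2},\qquad t\ge0,\ u\in[0,T'].
\end{equation}
If $F$ is given by Theorem \ref{thm:main} and $\beta$ is large enough, both conclusions of that theorem hold for the equilibrium flows, with $2\eps$ in place of $\eps$.
\item For all small $\beta>0$, the game with potential $F$ has a Nash equilibrium for every $X_0$. As $t\to\infty$, all equilibrium flows converge to one law, which does not depend on $X_0$.
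\end{enumerate}
\end{Thm}

\begin{Cor}\label{cor:dichotomy}
If $n=0$, then for every convex quadratic $F$ all solutions of \eqref{eq:MFL} converge to a common limit. If $n\neq0$, there are a convex quadratic $F$ and a non-empty open set $O\subset\sP(\T^d)$ such that:
\begin{enumerate}[(i)]
\item no solution of \eqref{eq:MFL} starting in $O$ converges or has a stationary limit point;
\item the same holds for the Nash equilibria of the game with potential $\beta F$, for all large $\beta$;
\item the semiflow $S$ has positive topological entropy.
\end{enumerate}
\end{Cor}

For this energy and small $\beta$, the game proposed in \cite[Section 6.2]{HS} converges from every initial law by Theorem \ref{thm:game}(ii), while the Langevin equation from which it is built is chaotic.

\begin{Rmk}
{\rm The energy in Theorem \ref{thm:main} depends on the noise. It is steep, and we give no explicit bound on its size. The theorem provides an approximation of $Y$, and not a conjugacy. Some spatial inhomogeneity is also needed. Indeed, an energy $\sum_kc_k|\widehat\mu(k)|^2$ with $c_k\ge0$ is decreased by both the drift and the noise, so it is a Lyapunov function for every $n$.}
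\end{Rmk}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We place $K$ wells on the circle and separate them by movable ridges, which we call gates. In a steep limit, the masses of the wells solve an ordinary differential equation in which each gate acts as a neuron. The first $m$ discrete Fourier coefficients of these masses then follow $Y$.

\subsection{Preliminaries}

Some coordinate of $L$ has a non-zero jump measure. If $F$ and $\chi$ depend only on this coordinate, then it solves a closed equation of the form \eqref{eq:MFL}. We may therefore assume that $d=1$, and we view $n$ as a measure on $\T\setminus\{0\}$.

Extend $Y$ to $\C^m$ by $\widetilde Y(x+\ii y):=Y(x)-\ii y$. Increasing $R$, we assume that $z\cdot\widetilde Y(z)\le-3|z|$ for $|z|\ge R$. For an integer $K$, set
$$
x_j:=j/K,\quad j\in\Z/K\Z,\qquad\qquad \gamma(x):=(e^{2\pi\ii kx})_{k=1,\dots,m}\in\C^m .
$$
An \emph{activation} is a bounded, continuous, non-decreasing function $f:\R\to[0,\infty)$.

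\begin{Lem}\label{lem:network}
Let $\eta\in(0,\frac12]$. For all large $K$ there are activations $f_j$ and vectors $w_j\in\C^m$ such that $G(z):=\sum_jf_j(w_j\cdot z)\gamma(x_j)$ satisfies
$$
|G(z)-\widetilde Y(z)|\le\eta\quad\text{for }|z|\le R,\qquad\qquad z\cdot G(z)\le-|z|\quad\text{for }|z|\ge R.
$$
\end{Lem}

\begin{proof}
Call a finite sum of terms $f(w\cdot z)\,b$, with $f$ an activation and $b\in\C^m$, a network. Set $R_1:=\sqrt{2m}\,(R+1)$. By the Stone-Weierstrass theorem, the functions $e^{w\cdot z}$ span a dense subspace of the continuous functions on $\{|z|\le R_1\}$. Truncating the exponentials, we obtain a network $G_1$ within $\eta/2$ of $\widetilde Y$ on this ball.

Let $\psi$ be odd, continuous and non-decreasing, with $\psi=0$ on $[0,R]$ and $\psi=1$ on $[R+1,\infty)$. In real coordinates, set
$$
G_2(z):=-\sqrt{2m}\,(\sup|G_1|+2)\,(\psi(z_1),\dots,\psi(z_{2m})).
$$
This is a network, it vanishes for $|z|\le R$, and $z\cdot G_2\le0$. If $|z|\ge R_1$, some coordinate has modulus at least $|z|/\sqrt{2m}\ge R+1$, so that $z\cdot G_2\le-(\sup|G_1|+2)|z|$. Hence $z\cdot(G_1+G_2)\le-2|z|$ for all $|z|\ge R$.

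The vectors $\gamma(l/(2m+1))$, $l=0,\dots,2m$, span $\R^{2m}$ and sum to zero. Thus every $b$ is a non-negative combination of them, and $G_1+G_2$ is a finite sum $\sum_lf_l(w_l\cdot z)\gamma(\xi_l)$. For large $K$, we move the points $\xi_l$ to distinct grid points, which changes the sum by at most $\eta/2$ uniformly. At unused grid points we set $f_j=0$.
\end{proof}

\subsection{Wells and Gates}\label{ssec:wells}

Let $K$ be a prime such that $n(|\zeta|>1/K)>0$ and $n$ is not carried by the grid $\{x_j\}$. All large primes qualify, as the grids of two primes share only the origin. Choose $0<s'<s<1/K$ such that $n$ has no atom at the points $x_j+s$ and
$$
\theta_0:=\frac12\sum_jn\big(x_j+(s',s)\big)>0 .
$$
Fix $r>0$ with $10r<\min\{s',1/K-s\}$. The \emph{wells} and the \emph{gates} are the disjoint arcs
$$
B_j:=x_j+[-4r,4r],\qquad\qquad D_j:=x_j+[s'-4r,s+4r].
$$
The arcs between them are the \emph{slopes}. A jump is \emph{large} if $|\zeta|>r$. Let $n_r$ be the restriction of $n$ to the large jumps, let $\rho\in(0,\infty)$ be its mass, and set
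$$
q_l:=n_r([x_{l-1}+s,x_l+s]).
$$
Then $\sum_lq_l=\rho$, and $q_l>0$ for some $l\neq0$. Let $M$ be $L$ minus the sum of its large jumps. It is a L\'evy process with jumps bounded by $r$, and it is independent of the large jumps.

\begin{Def}\label{def:steep}
{\rm Let $b(t,x)$ be bounded, measurable, and uniformly Lipschitz in $x$. We say that $b$ is \emph{$\lambda$-steep with ridges} $y_j(t)\in x_j+[s',s]$ if for all $t$ and $j$:
\begin{enumerate}[(a)]
\item $b(t,x)=-\lambda(x-x_j)$ on $B_j$;
\item $\partial_xb\ge\lambda^2$ on $D_j$, and $b(t,y_j(t))=0$;
\item $b\le-r\lambda$ between $B_j$ and $D_j$, and $b\ge r\lambda$ between $D_j$ and $B_{j+1}$.
\end{enumerate}}
\end{Def}

Condition (c) puts no upper bound on $|b|$. This freedom will absorb the terms needed for convexity. We set $\kappa:=\lambda^{-3/4}$.

\begin{Lem}\label{lem:trap}
Fix $h\in(0,1]$, and let $\dd X_u=b(u,X_u)\dd u+\dd M_u$ with $X_t=x$. As $\lambda\to\infty$, the following hold uniformly in $t$, $x$ and the $\lambda$-steep drift $b$.
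\begin{enumerate}[(i)]
\item Suppose that $x$ lies in the arc $[y_{j-1}(u)+\kappa,y_j(u)-\kappa]$ for all $u\in[t,t+h]$. Then, with probability tending to one, $X$ stays in $B_j$ during $[t+h,t+1]$. If $x=x_j$, it does so during $[t,t+1]$.
\item Under the same condition, the distribution function of $\sqrt\lambda\,(X_{t+h}-x_j)$ converges uniformly to that of the normal law $\mathcal N(0,\sigma^2/2)$.
\item For every $x$, with probability tending to one, $X$ stays in a single well during $[t+h,t+1]$.
\end{enumerate}
\end{Lem}

\begin{proof}
We take $t=0$.

\emph{Step 1.} For $0\le v\le u\le1$, integration by parts gives
$$
Z_{v,u}:=\int_v^ue^{-\lambda(u-w)}\dd M_w=e^{-\lambda(u-v)}(M_u-M_v)+\int_v^u\lambda e^{-\lambda(u-w)}(M_u-M_w)\,\dd w .
$$
This is an average of increments of $M$, and those over intervals longer than $h'$ have total weight at most $e^{-\lambda h'}$. Since $M$ is c\`adl\`ag with jumps bounded by $r$, we obtain $\limsup_\lambda\sup_{v,u}|Z_{v,u}|\le r$ almost surely. Suppose that $\sup|Z_{v,u}|\le2r$ and that $|X_v-x_j|\le r$ at some time $v$. The solution of the linear equation given by (a) then remains within $3r$ of $x_j$. Hence it coincides with $X$, and $X$ stays in $B_j$ during $[v,1]$.

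\emph{Step 2.} We have $\E\sup_{w\le u}|M_w|^2\le Cu$ for $u\le2$. We apply Chebyshev's inequality on $[0,\kappa/\lambda]$ and on the intervals $[2^l\kappa/\lambda,2^{l+1}\kappa/\lambda]$, and sum over $l\ge0$. This gives
$$
\P\big(|M_u|\ge\kappa/2+r\lambda u\ \text{ for some }u\le1\big)\le\frac{C}{\lambda\kappa}\longrightarrow0 .
$$
Let $x$ be as in (i), and suppose that it lies to the left of $x_j-r$. As $\lambda^2\kappa/2\ge r\lambda$, we have $b\ge r\lambda$ on the arc $(x-\kappa/2,x_j-r)$ up to time $h$. Thus $X_u\ge x+r\lambda u+M_u$ for $u\le h$, up to and including the exit time from this arc. With probability tending to one, $X$ therefore exits to the right before time $h$. It then lies in $[x_j-r,x_j]$, and Step 1 applies. The case $x>x_j+r$ is symmetric, and Step 1 covers $|x-x_j|\le r$. This proves (i).

\emph{Step 3.} By (i) with $h/2$, we have $X_h-x_j=Z_{h/2,h}+O(e^{-\lambda h/2})$ with probability tending to one. Write $\E e^{\ii\xi M_u}=e^{-u\Psi(\xi)}$. Then $|\Psi(\xi)|\le C(|\xi|+\xi^2)$, and $\Psi(\xi)/\xi^2\to\sigma^2/2$ as $|\xi|\to\infty$. By dominated convergence,
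$$
\E\,e^{\ii\xi\sqrt\lambda Z_{h/2,h}}=\exp\Big(-\frac1\lambda\int_0^{\lambda h/2}\Psi(\xi\sqrt\lambda\,e^{-w})\,\dd w\Big)\longrightarrow e^{-\sigma^2\xi^2/4}.
$$
The limit law is continuous, so the distribution functions converge uniformly. This proves (ii).

\emph{Step 4.} Let $x\in D_j$ and $h_1:=h/2$. Condition on the jump part of $M$ and on the bridge $W_u-uW_{h_1}/h_1$, $u\le h_1$. Only $g:=W_{h_1}$ remains random. Suppose that two values $g<g'$ both keep $X$ in $D_j$ during $[0,h_1]$. By (b), the difference $\Delta$ of the two solutions satisfies $\Delta_0=0$ and $\dot\Delta_u=c_u\Delta_u+\sigma(g'-g)/h_1$, with $c_u\ge\lambda^2$. Hence
$$
1\ge\Delta_{h_1}\ge\sigma(g'-g)\,\frac{e^{\lambda^2h_1}-1}{\lambda^2h_1}.
$$
The set of such $g$ has vanishing diameter, so $X$ leaves $D_j$ by time $h_1$ with probability tending to one. Once $\kappa\le4r$, every point outside the interiors of the gates satisfies the condition of (i), for some index and at all times. We conclude (iii) by applying (i) with $h_1$ at the exit time, using the strong Markov property.
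\end{proof}

\subsection{The Convex Energy}

The next result contains the main construction.

\begin{Prop}\label{pro:limit}
Let $\Theta_j$ be activations bounded by $\theta_0$, and let $w_j\in\C^m$. Let $\widehat\chi:\T\to\C^m$ be smooth, constant on each well and zero on each gate. Then there are convex quadratic energies $F^\lambda$ with the following property.

For any solutions $\mu^\lambda$ of \eqref{eq:MFL} with energy $F^\lambda$, every sequence $\lambda\to\infty$ has a subsequence along which
\begin{equation}\label{eq:zlimit}
\ip{\widehat\chi}{\mu^\lambda_t}\longrightarrow z(t):=\sum_jp_j(t)\widehat\chi(x_j),
\end{equation}
locally uniformly on $(0,\infty)$. Here $p$ is a Lipschitz curve of probability vectors, and for almost every $t$,
\begin{equation}\label{eq:ODE}
\dot p_j=\sum_iq_{j-i}\,p_i-\rho p_j+g_{j-1}-g_j,\qquad
(\min_ip_i)\,\Theta_j(w_j\cdot z)\le g_j\le(\max_ip_i)\,\Theta_j(w_j\cdot z).
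\end{equation}
If the initial laws are carried by the grid, the convergence is locally uniform on $[0,\infty)$, and $p(0)$ is the limit of their weights.
\end{Prop}

\begin{proof}
Set $\ell_j:=w_j\cdot\widehat\chi$ and $A:=1+\max_j\sup|\ell_j|$.

\emph{Step 1 (Ridges).} Let $n^\lambda$ be the convolution on $\T$ of $n_r$ with $\mathcal N(0,\sigma^2/(2\lambda))$. It has a positive density bounded by $C\sqrt\lambda$, and it converges weakly to $n_r$. For large $\lambda$, we have $\sum_in^\lambda(x_i+(s',s))>\theta_0$. So the equation
$$
\sum_in^\lambda([y,x_j+s]-x_i)=\Theta_j(a)
$$
defines $y\in x_j+(s',s]$ as a continuous non-increasing function of $a$. We approximate it by a smooth function $y^\lambda_j:[-A,A]\to x_j+[s',s]$ with strictly negative derivative, so closely that
\begin{equation}\label{eq:Theta}
\Theta^\lambda_{ij}(a):=n^\lambda([y^\lambda_j(a),x_j+s]-x_i)\qquad\text{satisfies}\qquad
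\Big|\sum_i\Theta^\lambda_{ij}(a)-\Theta_j(a)\Big|\le\frac1\lambda .
\end{equation}
Choose a smooth $v_j$ on $D_j$ with $v_j'>0$ and $v_j(y^\lambda_j(a))=-a$ for $|a|\le A$. Then choose $\Lambda>0$ with $\Lambda v_j'\ge\lambda^2$ for all $j$.

\emph{Step 2 (Energy).} Let $\varphi_j$ be a smooth function on $\T$ with $\varphi_j'=-\Lambda$ on $D_j$, and $\varphi_j=0$ on the wells and the other gates. Choose $\vartheta>0$ with $\vartheta^2\sup|\varphi_j|\le1/\lambda$ for all $j$. With $U$ still to be chosen, set
$$
\Phi_j:=\vartheta\varphi_j+\vartheta^{-1}\ell_j,\qquad F^\lambda(\mu):=\ip{U}{\mu}+\frac12\sum_j\ip{\Phi_j}{\mu}^2 .
$$
The quantities $a_j(\mu):=\vartheta\ip{\Phi_j}{\mu}$ satisfy
\begin{equation}\label{eq:signal}
|a_j(\mu)-\ip{\ell_j}{\mu}|\le1/\lambda ,
\end{equation}
and hence $|a_j(\mu)|\le A$. The drift of \eqref{eq:MFL} is $b(x;a(\mu))$, where
$$
b(x;a):=-U'(x)-\sum_ja_j\big(\varphi_j'(x)+\vartheta^{-2}\ell_j'(x)\big).
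$$
The terms $\vartheta^{-2}\ell_j'$ are large, but they vanish outside the slopes. We prescribe $-U'=-\lambda(x-x_j)$ on $B_j$ and $-U'=\Lambda v_j$ on $D_j$. Then $b=\Lambda(v_j+a_j)$ on $D_j$, so (a) and (b) of Definition \ref{def:steep} hold with ridges $y^\lambda_j(a_j)$.

Extend $-U'$ smoothly to the slopes. At their endpoints, $b$ has the sign required in (c), and $|b|\ge4r\lambda$. So (c) holds near the endpoints, uniformly in $a\in[-A,A]^K$. Inside each slope, we add to $-U'$ a large bump function of the required sign, so that (c) holds everywhere. Both signs occur, and enlarging one of the bumps gives $\int_\T U'=0$. This defines a smooth $U$ on $\T$.

Consequently, the drift of every solution $\mu^\lambda$ is $\lambda$-steep, with ridges $y_j^\lambda(a_j(\mu^\lambda_t))$.

\emph{Step 3 (Compactness).} Set $p^\lambda_j(t):=\mu^\lambda_t(B_j)$. Fix $h\in(0,\frac12]$, and let $h\le t\le t'\le t+\frac12$. A large jump occurs during $[t-h,t']$ with probability at most $\rho(t'-t+h)$. Thus Lemma \ref{lem:trap}(iii) gives, uniformly in $t$ and $t'$,
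$$
1-\sum_jp_j^\lambda(t)\le\rho h+o(1),\qquad|p_j^\lambda(t')-p_j^\lambda(t)|\le\rho(t'-t+h)+o(1).
$$
As $h$ is arbitrary, a subsequence of $p^\lambda$ converges locally uniformly on $(0,\infty)$ to a Lipschitz curve $p$ of probability vectors. For initial laws on the grid, Lemma \ref{lem:trap}(i) also gives $p^\lambda_j(t)\ge e^{-\rho t}p^\lambda_j(0)-o(1)$ uniformly on $[0,1]$. The convergence then extends to $t=0$.

Since $\widehat\chi$ is constant on the wells and independent of $\lambda$, we obtain \eqref{eq:zlimit}. By \eqref{eq:signal}, $a_j(\mu^\lambda_t)$ converges locally uniformly to $\bar a_j(t):=w_j\cdot z(t)$.

The functions $\Theta^\lambda_{ij}$ are non-decreasing. By Helly's theorem, along a further subsequence they converge pointwise to non-decreasing functions $\Theta_{ij}\ge0$. By \eqref{eq:Theta}, $\sum_i\Theta_{ij}=\Theta_j$. This sum is continuous, and hence so is each $\Theta_{ij}$.

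\emph{Step 4 (Limit equation).} Fix $t>0$ and $h\in(0,1)$, and set
$$
a_j^+:=\max_{[t,t+h]}\bar a_j+h,\qquad a_j^-:=\min_{[t,t+h]}\bar a_j-h .
$$
These numbers lie in $[-A,A]$. For large $\lambda$, every point of the arc
$$
\Gamma^\lambda_j:=[\,y^\lambda_{j-1}(a^-_{j-1})+\kappa,\ y^\lambda_j(a^+_j)-\kappa\,]
$$
satisfies the condition of Lemma \ref{lem:trap}(i) throughout $[t,t+h]$. As $\kappa\sqrt\lambda\to0$, the margins $\kappa$ have vanishing $n^\lambda$-measure. Therefore
$$
n^\lambda(\Gamma^\lambda_j-x_i)\longrightarrow q_{j-i}+\Theta_{i,j-1}(a^-_{j-1})-\Theta_{ij}(a^+_j).
$$

Suppose that $X_t\in B_i$. If there is no large jump in $[t,t+h]$, then $X_{t+h}\in B_i$ with probability tending to one. The event of exactly one large jump, at time $u$ and of size $\zeta$, has weight $e^{-\rho h}\dd u\,n_r(\dd\zeta)$. By Lemma \ref{lem:trap}(ii), when we compute the probability that $X_{u-}+\zeta\in\Gamma^\lambda_j$, we may replace the law of $X_{u-}$ by $\mathcal N(x_i,\sigma^2/(2\lambda))$ with vanishing error. From $\Gamma^\lambda_j$, the particle is in $B_j$ at time $t+h$ with probability tending to one. Integrating in $(u,\zeta)$ and using Fatou's lemma, we arrive at
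$$
p_j(t+h)\ge e^{-\rho h}\Big[p_j(t)+h\sum_ip_i(t)\big(q_{j-i}+\Theta_{i,j-1}(a^-_{j-1})-\Theta_{ij}(a^+_j)\big)\Big].
$$
Set $g_j:=\sum_ip_i\Theta_{ij}(\bar a_j)$, which satisfies the bounds in \eqref{eq:ODE}. At a point of differentiability of $p$, we let $h\downarrow0$ to obtain
$$
\dot p_j\ge\sum_iq_{j-i}p_i-\rho p_j+g_{j-1}-g_j .
$$
Both sides sum to zero over $j$. Hence all these inequalities are equalities.
\end{proof}

\subsection{Completion of the Proof}

\emph{Step 1 (Constants).} Choose $\eta\in(0,\frac12]$ with $3\eta Te^{T\,\mathrm{Lip}(Y)}\le\eps/2$. Fix a prime $K>2m$ to which Lemma \ref{lem:network} and Subsection \ref{ssec:wells} apply, and set
$$
\omega:=e^{2\pi\ii/K},\qquad\rho_k:=\sum_lq_l(1-\omega^{lk}),\qquad c:=\min_{k\neq0}\mathrm{Re}\,\rho_k,\qquad\Sigma:=\sum_j\sup f_j .
$$
Since $K$ is prime and $q_l>0$ for some $l\neq0$, we have $c>0$. Choose $\delta\in(0,1)$ and $\tau>0$ such that
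$$
\delta\Sigma\le\theta_0,\qquad\sqrt m\,K\Sigma\,(1+2\Sigma/c)\,\delta\le\eta,\qquad\tau R\le\tfrac12,\qquad\tau R\max_k|\rho_k|\le\eta .
$$
We apply Proposition \ref{pro:limit} with $\Theta_j:=\delta f_j$ and with a function $\widehat\chi$ whose values on the wells are
$$
\widehat\chi_k(x_j):=\frac{K\,\omega^{jk}}{\tau\delta\,(\omega^k-1)},\qquad k=1,\dots,m .
$$
Set $\chi:=\mathrm{Re}\,\widehat\chi$, $t_1:=c^{-1}\log(1/\delta)$ and $t_0:=t_1+2\tau\sup|\widehat\chi|$.

Write $\widehat p_k:=\sum_jp_j\omega^{jk}$. For $x\in\R^m$ with $|x|\le R$ and coordinates $x^{(k)}$, let $\mu^x$ be the measure on the grid whose weights satisfy
$$
\widehat p_0=1,\qquad\widehat p_k=\overline{\widehat p_{-k}}=\tau\delta(\omega^k-1)x^{(k)}/K,\quad k=1,\dots,m,
$$
with all other coefficients zero. Then $|\widehat p_k|\le\delta/K$ for $k\neq0$, so the weights are positive. Moreover, $\mu^x$ is continuous in $x$, and $\ip{\widehat\chi}{\mu^x}=x$.

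\emph{Step 2 (The limit follows $Y$).} Let $p$ solve \eqref{eq:ODE}. Its Fourier coefficients satisfy
\begin{equation}\label{eq:Fourier}
\frac{\dd}{\dd t}\widehat p_k=-\rho_k\widehat p_k+(\omega^k-1)\sum_jg_j\omega^{jk}.
\end{equation}
As $\sum_j|g_j|\le\delta\Sigma$, we have $|\widehat p_k(t)|\le e^{-ct}|\widehat p_k(0)|+2\delta\Sigma/c$ for $k\neq0$. Hence
\begin{equation}\label{eq:flat}
\max_i|p_i(t)-1/K|\le(1+2\Sigma/c)\,\delta
\end{equation}
for $t\ge t_1$. If $p(0)$ is given by some $\mu^x$, this holds for all $t\ge0$.

Whenever \eqref{eq:flat} holds, the bounds on $g_j$ give
$$
|Kg_j/\delta-f_j(w_j\cdot z)|\le K(1+2\Sigma/c)\,\delta\sup f_j .
$$
We multiply \eqref{eq:Fourier} by $K/(\delta(\omega^k-1))$ for $k=1,\dots,m$ and obtain
$$
\tau\dot z=G(z)-\tau(\rho_kz_k)_k+e,\qquad|e|\le\eta .
$$
Since $\mathrm{Re}\,\rho_k>0$, Lemma \ref{lem:network} shows that $\tau\frac{\dd}{\dd t}|z|\le-\frac12$ when $|z|\ge R$. Therefore $|z(t)|\le R$ for $t\ge t_0$, and for all $t\ge0$ if $p(0)$ is given by some $\mu^x$. At these times, $|\tau\,\mathrm{Re}\,\dot z-Y(\mathrm{Re}\,z)|\le3\eta$. By Gr\"onwall's inequality,
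\begin{equation}\label{eq:half}
|\mathrm{Re}\,z(t+\tau u)-e^{uY}\mathrm{Re}\,z(t)|\le\eps/2,\qquad u\in[0,T].
\end{equation}

\emph{Step 3 (Choice of $\lambda$).} We claim that for $F=F^\lambda$ with $\lambda$ large, every solution satisfies \eqref{eq:follow} at $t=t_0$, and every solution starting from some $\mu^x$ satisfies it for $t\in[0,t_0]$. Otherwise, we apply Proposition \ref{pro:limit} to a sequence of counterexamples with $\lambda\to\infty$. All times involved lie in a compact set on which the convergence is uniform, so the limit contradicts \eqref{eq:half}.

Fix such a $\lambda$. For $t\ge t_0$, we apply the claim to the solution with initial law $\mu_{t-t_0}$. This gives \eqref{eq:follow} at time $t$ and proves the theorem.\hfill$\Box$

\section{The Potential Game}\label{sec:game}

This section proves Theorem \ref{thm:game}.

\subsection{Large Discount Factors}

By Young's inequality, the operator $\alpha\mapsto\int_0^\cdot\alpha_s\dd s$ has norm at most $2/\beta$ on $\sA$. On square integrable random variables, $X\mapsto F(\cL(X))$ has gradient $\nabla_x\dF(\cL(X))(X)$. This gradient is Lipschitz with some constant $C_F$, which we also take to bound $\nabla^2_x\dF$.

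Consider the potential $\beta F$ with $\beta>4C_F$. The gradient of $J_g(\cdot,\mu)$ at $\alpha$ is the predictable version of
\begin{equation}\label{eq:FOC}
\alpha_t+\E\Big[\int_t^\infty\beta e^{-\beta(u-t)}\,\nabla_x\dF(\mu_u)(X^\alpha_u)\,\dd u\ \Big|\ \sF_t\Big].
\end{equation}
The gradient of $J$ is the same expression with $\mu_u=\cL(X^\alpha_u)$. In both cases, the second term is Lipschitz in $\alpha$ with constant $4C_F/\beta<1$, so both functionals are strongly convex. Thus $J$ has a unique minimizer. A control is this minimizer if and only if \eqref{eq:FOC} vanishes with $\mu_u=\cL(X^\alpha_u)$, and this is also equivalent to being a Nash equilibrium.

By \eqref{eq:FOC}, the equilibrium control is bounded uniformly in $\beta$. Hence $\E|X_{t+v}-X_t|\le C(v+\sqrt v)$. Using \eqref{eq:FOC} again, for $\beta\ge1$ and almost every $t$,
$$
\E|\alpha_t+\nabla_x\dF(\mu_t)(X_t)|\le C\int_0^\infty\beta e^{-\beta v}(v+\sqrt v)\,\dd v\le C\beta^{-1/2}.
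$$
We compare $X$ with the solution of \eqref{eq:MFL} that starts from $X_t$ at time $t$ and is driven by the same noise. Gr\"onwall's inequality gives \eqref{eq:myopic}. The last assertion of (i) follows from \eqref{eq:myopic} with $T'=t_0+\tau T$, applied at time $\max\{t-t_0,0\}$.

\subsection{Small Discount Factors}

We use the monotonicity argument of \cite{LL}; see \cite{CP} for small discount factors without jumps. Let $\cA$ be the generator of $L$. Its semigroup is the heat semigroup followed by convolution with a probability measure. So it satisfies the smoothing estimates $\|\nabla e^{t\cA}\varphi\|_{C^k}\le Ct^{-1/2}\|\varphi\|_{C^k}$.

\emph{Step 1 (Bounds independent of $\beta$).} For a continuous flow $\mu$, consider
\begin{equation}\label{eq:HJB}
-\partial_tu+\beta u-\cA u+\tfrac12|\nabla u|^2=\dF(\mu_t).
\end{equation}
Near a finite horizon with zero terminal value, Duhamel's formula gives a solution that is smooth in $x$. By verification, it is the agent's value function.

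Take two initial points that differ by $h\in(0,1)$ in the $i$-th coordinate. Use the same control and the same jumps for both, and reflect $W^i$ for one of them until the states meet on the torus. The expected meeting time is $h(1-h)/(4\sigma^2)$. Hence $|\partial_iu|\le\sup|\dF|/(2\sigma^2)$, independently of $\beta$ and of the horizon. With this bound, Duhamel's formula continues the solution to all earlier times and bounds all its spatial derivatives.

Letting the horizon tend to infinity, we obtain a bounded solution of \eqref{eq:HJB} with the same derivative bounds. By verification, the unique best response is $\alpha_t=-\nabla u(t,X_t)$. It depends on $\mu$ only through the function $t\mapsto\ip{\Phi}{\mu_t}$. The best response map is continuous for local uniform convergence of these functions, and its values are uniformly bounded and uniformly Lipschitz. An equilibrium therefore exists by the Schauder-Tychonoff theorem.

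For $t>0$, an equilibrium flow has a smooth density, which solves $\partial_t\mu=\cA^*\mu+\mathrm{div}(\mu\nabla u)$. Conditionally on the jump part of $L$, the state minus this part is a Brownian motion with a bounded drift. By the Gaussian bounds of \cite{Ar}, $C^{-1}\le\mu_t\le C$ for $t\ge1$, with $C$ independent of $\beta$ and $\mu_0$.

\emph{Step 2 (Contraction).} Let $(u^1,\mu^1)$ and $(u^2,\mu^2)$ be two equilibria. For $t\ge1$, set
$$
P:=\ip{u^1-u^2}{\mu^1-\mu^2},\qquad Q:=\int|\nabla(u^1-u^2)|^2\dd\mu^1,\qquad H:=H(\mu^1|\mu^2),\qquad I:=I(\mu^1|\mu^2).
$$
The equations give
$$
\dot P=\beta P-|\ip{\Phi}{\mu^1-\mu^2}|^2-\frac12\int|\nabla(u^1-u^2)|^2\dd(\mu^1+\mu^2)\le\beta P-\frac Q2 .
$$
As $P$ is bounded and $e^{-\beta t}P$ is non-increasing, $P\ge0$. Convolution does not increase relative entropy, so the jumps contribute a non-positive term to $\dot H$. Hence
$$
\dot H\le-\frac{\sigma^2}2I+\sqrt{IQ}\le-\frac{\sigma^2}4I+\frac{Q}{\sigma^2}.
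$$
Thus $V:=P+\sigma^2H/4$ satisfies $\dot V\le\beta V-Q/4-\sigma^4I/16$.

The density bounds and Poincar\'e's inequality give $P\le C(Q+H)$. The logarithmic Sobolev inequality on $\T^d$ and its stability under bounded perturbations \cite{HoS} give $H\le CI$. Therefore $\dot V\le(\beta-\beta_1)V$, where $\beta_1>0$ does not depend on $\beta$. For $\beta<\beta_1$, we obtain
$$
H(\mu^1_t|\mu^2_t)\le Ce^{-(\beta_1-\beta)t},\qquad t\ge1,
$$
uniformly over all pairs of equilibria. A time shift of an equilibrium solves the same equations. So each flow is Cauchy in total variation, and all limits coincide.\hfill$\Box$

\section{Examples}\label{sec:examples}

We now prove Corollary \ref{cor:dichotomy}.

\subsection{Brownian Noise}

For $n=0$, we recall the argument of \cite{Ch,NWS}. Let $\mu^*$ minimize the free energy $\cE(\mu):=F(\mu)+\frac{\sigma^2}2\int\mu\log\mu$, and let $\widetilde\mu$ be the probability density proportional to $\exp(-2\dF(\mu)/\sigma^2)$. Differentiating along \eqref{eq:MFL} and using the convexity of $F$, we have
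$$
\frac{\dd}{\dd t}\cE(\mu_t)=-\frac{\sigma^4}4I(\mu_t|\widetilde\mu_t),\qquad
\frac{\sigma^2}2H(\mu|\mu^*)\le\cE(\mu)-\cE(\mu^*)\le\frac{\sigma^2}2H(\mu|\widetilde\mu).
$$
By \cite{HoS}, the measures $\widetilde\mu$ satisfy a uniform logarithmic Sobolev inequality. Hence $H(\mu_t|\mu^*)$ decays exponentially.

\subsection{Perpetual Oscillations}

Let $n\neq0$. In the plane, consider the rectangles and the horseshoe map
$$
\Pi_\pm:=\{|v_1\mp\tfrac12|\le\tfrac14,\ |v_2|\le1\},\qquad
\mathcal H(v):=(8v_1\mp4,\ \tfrac18v_2\pm\tfrac12),\quad v\in\Pi_\pm .
$$
The rectangles can be moved to their images through disjoint positions: first compress and separate them vertically, and then stretch them horizontally. Hence $\mathcal H$ is the restriction of the time-one map of a smooth vector field $B(\theta,v)$, which is $1$-periodic in the time $\theta$ and equals $-v$ for large $|v|$.

Write $x=(\xi,v)\in\R^2\times\R^2$ and $\xi=\varrho e^{2\pi\ii\theta}$. For $\frac12\le\varrho\le2$, define $Y$ by
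$$
\dot\varrho=1-\varrho,\qquad\dot\theta=1,\qquad\dot v=B(\theta,v),
$$
and extend it to a Lipschitz field with $Y(x)+x$ bounded. We apply Theorem \ref{thm:main} with $T=R=2$ and a small $\eps$. From now on, time is measured in units of $\tau$, and $(\xi_t,v_t):=\ip{\chi}{\mu_t}$.

Fix an integer time $t_*$ after which \eqref{eq:follow} holds for all solutions. Let $O$ be the set of initial laws whose solution satisfies $|\varrho_{t_*}-1|<\frac18$. This set is open. By \eqref{eq:follow}, whenever $|\varrho_t-1|\le\frac12$,
$$
|\varrho_{t+u}-1|\le e^{-u}|\varrho_t-1|+\eps,\qquad u\in[0,2].
$$
So $O$ contains every $\mu^x$ with $|\xi|=1$. Moreover, $|\varrho_{t_*}-1|\le\frac14$ implies that $|\varrho_t-1|\le\frac13$ for all $t\ge t_*$.

On the annulus $|\varrho-1|\le\frac13$, the map $e^{Y/2}$ moves $\xi$ by at least $\frac43$. Thus $|\xi_{t+1/2}-\xi_t|\ge1$ for all $t\ge t_*$, and solutions starting in $O$ do not converge. Their limit points have $\xi$ in this annulus, which \eqref{eq:follow} excludes for a constant flow. This proves (i).

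For large $\beta$, \eqref{eq:myopic} shows that equilibria starting in $O$ satisfy $|\varrho_{t_*}-1|\le\frac14$. The same argument with $2\eps$ proves (ii).

\subsection{Positive Entropy}

We keep the same energy and use the connectedness argument for topological horseshoes; see \cite{KY}. Here $o(1)$ denotes a quantity that tends to zero with $\eps$, uniformly in all other variables.

Consider the solutions starting from $\mu^x$ with $x=(1,0,y,0)$ and $y\in[-1,1]$. The lifted phase $\theta_t$, with $\theta_0=0$, is continuous in $(t,y)$. It satisfies $\theta_{t+u}-\theta_t=u+O(\eps)$ for $u\in[0,2]$. Hence its average over $[t,t+\sqrt\eps]$ has time derivative $1+O(\sqrt\eps)$. For $k\ge1$, this average equals $k$ at a unique time $s_k(y)$, which is continuous in $y$. Set $s_0:=0$ and $v^k:=v_{s_k}$. Then $v^k$ is continuous in $y$, $\theta_{s_k}=k+o(1)$, and $s_{k+1}-s_k=1+o(1)$. Therefore
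$$
v^k\in\Pi_+\cup\Pi_-\quad\Rightarrow\quad v^{k+1}=\mathcal H(v^k)+o(1).
$$

Suppose that on a closed interval of parameters $y$, we have $|v^k_2|\le1$ and $v^k_1$ takes all values in $[-1,1]$. This is true for $k=0$. For either sign, some closed subinterval is mapped by $v^k_1$ onto $[\pm\frac12-\frac14,\pm\frac12+\frac14]$. On this subinterval $v^k\in\Pi_\pm$, and the formula for $\mathcal H$ shows that the hypothesis holds for $k+1$. By induction, for every choice of $k$ signs there is a solution for which $v^0,\dots,v^{k-1}$ lie in the corresponding rectangles.

Suppose that the moments $\ip{\chi}{\mu_t}$ of two such solutions differ by at most $\eps$ on $[0,2k]$. Then their lifted phases differ by $O(\eps)$, and for $i<k$ their times $s_i$ differ by $o(1)$. By \eqref{eq:follow}, so do their points $v^i$. The rectangles are at distance $\frac12$, so the signs agree.

We have found $2^k$ solutions, any two of which are at $\fm_1$-distance more than $\eps/\mathrm{Lip}(\chi)$ at some time in $[0,2k]$. In the original time units, the topological entropy of $S$ is therefore at least $(\log2)/(2\tau)$. This proves (iii).\hfill$\Box$

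\end{document}
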